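# AUC Generalisation in Collaborative Filtering under Arbitrary Item Popularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In implicit recommendation, the observations are usually concentrated on a small part of the catalogue, and norm-based generalisation bounds for matrix factorisation deteriorate as a result. We show that for AUC objectives the deterioration is removed by adding one explicit offset to each item. With $m$ users, $n$ items and at least $N/m$ observations per user, the risk of the offset scores is bounded by the Frobenius-regularised training objective of the original factors. The required regularisation is of order $\sqrt{(m+n)/N}$, up to a factor $\ln^{3/2}(N/(m+n))$. The bound holds for all factorisations at once, for every item distribution and for non-convex losses. For convex Lipschitz losses, a second algorithm attains the same excess risk rate with no logarithm. We also prove that the rate is optimal, and that a uniform bound for unmodified scores needs order $m\sqrt n$ observations instead of $m+n$.

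## 1. Introduction

In implicit recommendation, each of $m$ users reveals a few relevant items out of $n$, and the task is to rank the catalogue for every user. A common method scores item $p$ for user $i$ by $\mathbf u_i^T\mathbf v_p$. The factor matrices $\mathbf U$ and $\mathbf V$ are chosen to minimise a surrogate of the Area Under the ROC Curve (AUC) plus a Frobenius penalty [5, 14]. One would like to know when a small objective guarantees a good ranking of unseen items.

Dhanjal, Gaudel and Clémençon [5] study this question for $B$-Lipschitz losses and factors with $\|\mathbf U\|_F\le R_U$, $\|\mathbf V\|_F\le R_V$. The leading term of their generalisation bound is

$$\frac{2BR_UR_V}{m}\|\mathbf E-\bar{\mathbf E}\|_2,\tag{1}$$

where the $i$th columns of $\mathbf E$ and $\bar{\mathbf E}$ are the uniform distributions on the observed and unobserved items of user $i$. If the users share their tastes, this term stays large however much data is collected. Bounds from matrix completion also pay for popular items, either through $n^{3/2}$ observations when $m=n$ or through a popularity-weighted norm.

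We show that popularity need not cost anything for AUC. Put $\rho=BR_UR_V/\sqrt{mn}$, and suppose each user supplies at least $N/m$ observations. After a simple correction of the scores, (1) can be replaced by a constant times

$$(1+\rho)\sqrt{\frac{m+n}{N}}\,\ln^{3/2}\frac{N}{m+n}$$

for every item distribution (Theorem 3.1). For convex losses we obtain the excess risk $17\rho\sqrt{(m+n)/N}$ (Theorem 3.2). This is minimax optimal up to a constant (Theorem 3.3), and some correction is necessary in the uniform bound (Theorem 3.4). The upper bounds rest on an asymmetry of AUC: raising the score of an item by $t$ harms the other items by at most $Bt/n$, however popular that item is.

Section 2 sets out the model and the two procedures, and Section 3 analyses them. Section 4 compares the results with earlier work, and Section 5 concludes.

**Notation.** Matrices and vectors are bold, and $\mathbf z_i$ is the $i$th row of $\mathbf Z$. We write $\mathcal I(\cdot)$ for the indicator, $x_+=\max(x,0)$, $[n]=\{1,\dots,n\}$ and $\langle\mathbf A,\mathbf B\rangle=\operatorname{tr}(\mathbf A^T\mathbf B)$.

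## 2. Maximising AUC with Item Offsets

### 2.1 The Framework

User $i$ has an arbitrary distribution $\mathcal D_i$ on $[n]$. We observe independent draws $p_{i1},\dots,p_{in_i}$ from it, independently across users, and denote their empirical distribution by $\hat{\mathcal D}_i$. Put $s=\min_i n_i$, $N=ms$ and $d=m+n$. For a function $f$ on $[m]\times[n]$, let

$$\mathbb E_{\mathcal D}[f]=\frac1m\sum_{i,p}\mathcal D_i(p)f(i,p),\qquad \hat{\mathbb E}_S[f]=\frac1m\sum_{i,p}\hat{\mathcal D}_i(p)f(i,p).$$

As in [5], a non-increasing surrogate $h\ge0$ and a non-decreasing rank weighting $\phi$ give the loss of a relevant item with score $x$ against a score vector $\mathbf z$:

$$\ell(x,\mathbf z)=\phi\Big(\frac1n\sum_{q=1}^n h(x-z_q)\Big).$$

The true and empirical risks are

$$L(\mathbf Z)=\mathbb E_{\mathcal D}[\ell(Z_{ip},\mathbf z_i)],\qquad \hat L(\mathbf Z)=\hat{\mathbb E}_S[\ell(Z_{ip},\mathbf z_i)].$$

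The identity weighting gives the usual AUC surrogate, while $\phi=\tanh$ emphasises the top of the list.

We compare each relevant item with the whole catalogue, whereas [5] uses only the unobserved items. If $h\le1$ and $\phi$ is 1-Lipschitz, the two empirical losses of user $i$ differ by at most $n_i/n$. Moreover, if $\mathcal D_i$ is uniform on a relevant set of size $\pi_i n$, the ranking error against the whole catalogue, with ties counting one half, equals $(1-\pi_i)(1-\mathrm{AUC}_i)+\pi_i/2$.

Throughout, $h$ and $\phi$ are 1-Lipschitz. This is only a normalisation. If their constants are $B_1$ and $B_2$, put $B=B_1B_2$ and use $B_2h(\cdot/B)$, $\phi(\cdot/B_2)$ and the scores $B\mathbf Z$. The class of [5] is then contained in

$$\mathcal Z_\rho=\{\mathbf U\mathbf V^T:\ \|\mathbf U\|_F\|\mathbf V\|_F\le\rho\sqrt{mn}\},$$

where the inner dimension is arbitrary. This is the trace norm ball of radius $\rho\sqrt{mn}$. By rescaling, the factors can be *balanced*, meaning that $\|\mathbf U\|_F^2/m=\|\mathbf V\|_F^2/n\le\rho$.

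### 2.2 Algorithms

The first procedure corrects any given factorisation $\mathbf Z=\mathbf U\mathbf V^T$. For each item define

$$\psi_p(t)=\frac1m\sum_i\hat{\mathcal D}_i(p)\,\ell(Z_{ip}+t,\mathbf z_i),$$

and let $b_p$ be the smallest minimiser of $\psi_p(t)+t/n$ over $t\ge0$. For a parameter $\lambda$, the corrected scores are

$$Z^+_{ip}=\mathbf u_i^T\mathbf v_p+b_p+\lambda\|\mathbf v_p\|^2.\tag{2}$$

This takes $n$ one-dimensional minimisations and raises the rank by at most one. Writing $\bar b=\frac1n\sum_p b_p$, the optimality of $b_p$ gives

$$\sum_p\psi_p(b_p)+\bar b\le\hat L(\mathbf Z),\qquad \psi_p(b_p)-\psi_p(b_p+t)\le\frac tn\quad(t\ge0).\tag{3}$$

The second procedure is for convex $h$ and $N\ge d$. It maintains a symmetric $d\times d$ matrix indexed by the disjoint union of users and items, with standard basis vectors $\mathbf e_i$ and $\mathbf e_q$. Define

$$\mathcal K=\Big\{\mathbf W\succ0:\ W_{ii}\le N/d\text{ for each user }i,\ \ \sum_{\text{items }q}W_{qq}\le n\Big\},$$

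$$D(\mathbf X,\mathbf W)=\operatorname{tr}(\mathbf W^{-1}\mathbf X)-\ln\det(\mathbf W^{-1}\mathbf X)-d\ \ge0.$$

**Algorithm 1.** Set $\eta=\frac1{10}\sqrt{d/N}$ and $\mathbf W=\mathbf I$. For $t=1,\dots,s$ and, within each $t$, for $i=1,\dots,m$:

1. Form the scores $z_q=2\rho(W_{iq}+5\eta W_{ii}W_{qq})$ for all items $q$.
2. Read $p=p_{it}$. Put $g_q=-h'(z_p-z_q)\in[0,1]$, using the right derivative, and $\mathbf c=\frac1n\sum_qg_q(\mathbf e_q-\mathbf e_p)$.
3. Put $\mathbf G=\frac12(\mathbf e_i\mathbf c^T+\mathbf c\mathbf e_i^T)+10\eta\,\mathbf e_i\mathbf e_i^T$.
4. Replace $\mathbf W$ by $\mathbf W'=\arg\min_{\mathbf X\in\mathcal K}\{\eta\langle\mathbf G,\mathbf X\rangle+D(\mathbf X,\mathbf W)\}$.

Return the matrix $\bar{\mathbf Z}$ whose $i$th row is the average of the $s$ score vectors formed for user $i$.

Step 4 is a convex programme. Its minimum is attained because $\mathcal K$ is bounded and the objective diverges near singular matrices.

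## 3. Generalisation and Optimality

We first prove the uniform bound for (2), then analyse Algorithm 1, and finish with lower bounds. Both upper bounds use the elementary inequality

$$\ln(1+x)\ge x-x^2\qquad(x\ge-1/2).\tag{4}$$

### 3.1 Generalisation Bound

In this subsection $\ell$ takes values in $[0,1]$. Fix $\delta\in(0,1)$, let

$$\epsilon=\sqrt{\frac{d+\ln(1/\delta)}N},\qquad\Lambda=\ln\frac1\epsilon,$$

and assume $\epsilon\le1/3$, so that $\Lambda\ge1$. We begin with a standard one-sided deviation inequality.

**Lemma 3.1.** *Let $\eta,x>0$, and let $\Delta$ be a fixed function with $\eta\Delta\le1/2$. With probability at least $1-e^{-x}$,*

$$\mathbb E_{\mathcal D}[\Delta]\le\hat{\mathbb E}_S[\Delta]+\eta\hat{\mathbb E}_S[\Delta^2]+\frac{x}{\eta N}.$$

*Proof.* The variables $X_{it}=\eta(s/n_i)\Delta(i,p_{it})$ are independent and at most $1/2$. By (4),

$$\mathbb E e^{-X_{it}-X_{it}^2}\le1-\mathbb EX_{it}\le e^{-\mathbb EX_{it}}.$$

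Markov's inequality gives $\sum(\mathbb EX_{it}-X_{it}-X_{it}^2)\le x$ with the stated probability. Finally, $\sum X_{it}=\eta N\hat{\mathbb E}_S[\Delta]$ and $\sum X_{it}^2\le\eta^2N\hat{\mathbb E}_S[\Delta^2]$. ∎

Next we approximate the losses by a finite family. Given $\mathbf Z=\mathbf U\mathbf V^T$ and $\mathbf b$, define

$$\alpha_i=\lfloor\|\mathbf u_i\|\rfloor+1,\quad\gamma_p=\lfloor\|\mathbf v_p\|\rfloor+1,\quad A=\frac1m\sum_i\alpha_i^2,\quad\Gamma=\frac1n\sum_p\gamma_p^2,$$

$$f_t(i,p)=\ell(Z_{ip}+b_p+t\gamma_p,\mathbf z_i).$$

The construction uses random hyperplane sketches [3, 7], giving each factor a number of bits proportional to its rounded squared norm.

**Lemma 3.2.** *For every integer $r\ge1$ and every $\tau\in[\epsilon,1]$ there is a set $\mathcal C_{r,\tau}$ of pairs $(\boldsymbol\gamma,Q)$, with $Q:[m]\times[n]\to[0,1]$, which does not depend on the sample and has these properties.*

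*(a) $\ln|\mathcal C_{r,\tau}|\le20rd\Lambda/\tau^2$.*

*(b) Whenever $A+\Gamma\le r$, $\mathbf b\ge0$ and $\bar b\le1$, there are functions $Q$ and $\zeta\ge0$, depending on auxiliary randomness $\xi$, such that always $(\boldsymbol\gamma,Q)\in\mathcal C_{r,\tau}$ and*

$$f_{5\tau}-\zeta\le Q\le f_0+\zeta.\tag{5}$$

*Moreover, for every $(i,p)$,*

$$\mathbb E_\xi\,\zeta(i,p)^2\le6\tau^2(\alpha_i^2+\Gamma),\qquad\mathbb E_\xi\,\zeta(i,p)\le\frac{\tau}{2\gamma_p}(\alpha_i^2+\Gamma)+\epsilon^2.\tag{6}$$

*Proof.* Append one coordinate used only by users and another used only by items. Choose their values so that the factors have norms exactly $\alpha_i$ and $\gamma_q$. The user–item inner products are unchanged.

Let $\boldsymbol\xi_1,\boldsymbol\xi_2,\dots$ be independent standard Gaussian vectors, and put

$$K=\lceil5\tau^{-2}\ln(2/\epsilon^2)\rceil\le16\Lambda/\tau^2.$$

Record the signs of $\boldsymbol\xi_l^T\mathbf u_i$ for $l\le K\alpha_i^2$ and of $\boldsymbol\xi_l^T\mathbf v_q$ for $l\le K\gamma_q^2$. Let $F_{iq}$ be the proportion of disagreements among the first $K\min(\alpha_i,\gamma_q)^2$ signs, and set $\tilde Z_{iq}=\alpha_i\gamma_q\cos(\pi F_{iq})$. Round $b_p$ up to a multiple $b_p'$ of $\tau$, and define

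$$Q(i,p)=\ell(\tilde Z_{ip}+b'_p+2\tau\gamma_p,\tilde{\mathbf z}_i).$$

The pair $(\boldsymbol\gamma,Q)$ is determined by three objects:

- the positive integers $(\boldsymbol\alpha,\boldsymbol\gamma)$, whose sum is at most $rd$, giving at most $2^{rd}$ choices;
- at most $Krd$ signs;
- the non-negative integers $b_p'/\tau$, whose sum is at most $2n/\tau$, giving at most $2^{3n/\tau}$ choices.

Taking $\mathcal C_{r,\tau}$ to be the set of all pairs that can arise proves (a).

Two signs disagree with probability equal to the angle between the vectors divided by $\pi$. Hence

$$x_{iq}:=|\tilde Z_{iq}-Z_{iq}|\le\pi\alpha_i\gamma_q|F_{iq}-\mathbb E_\xi F_{iq}|.$$

Write $a_{iq}=\max(\alpha_i,\gamma_q)$. The binomial variance and Hoeffding's inequality give

$$\mathbb E_\xi x_{iq}^2\le\frac{\pi^2a_{iq}^2}{4K}\le\tau^2(\alpha_i^2+\gamma_q^2),\qquad\mathbb P_\xi(x_{iq}>\tau a_{iq})\le2e^{-2K\tau^2/\pi^2}\le\epsilon^2.$$

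Fix $(i,p)$ and let $w_q=(x_{iq}-\tau\gamma_p)_+$. The $q$th argument of $h$ in $Q(i,p)$, minus the corresponding argument in $f_0(i,p)$, lies in

$$[-w_p-w_q,\ 5\tau\gamma_p+w_p+w_q].$$

Monotonicity and the Lipschitz property therefore give (5) with error $w_p+\frac1n\sum_qw_q$. Since all losses lie in $[0,1]$, (5) also holds with

$$\zeta(i,p)=(\tau\alpha_i-\tau\gamma_p)_++\mathcal I(x_{ip}>\tau a_{ip})+\frac1n\sum_qw_q.$$

The second moments of these three terms are at most $\tau^2\alpha_i^2$, $\epsilon^2\le\tau^2\Gamma$ and $\tau^2(\alpha_i^2+\Gamma)$. This proves the first part of (6). For the second part, apply $(x-c)_+\le x^2/(4c)$ with $c=\tau\gamma_p$ to the first and third terms. ∎

We now chain these approximations. In the spirit of Ossiander's bracketing argument [12], the chain stops at different levels at different points. The term $\lambda\|\mathbf v_p\|^2$ in (2) pays for stopping, and $b_p$ controls the variance of the links.

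**Theorem 3.1.** *Let $\ell$ take values in $[0,1]$, let $\epsilon\le1/3$, and set $\lambda=20\epsilon\ln^{3/2}(1/\epsilon)$. For any $\mathcal D_1,\dots,\mathcal D_m$, with probability at least $1-\delta$, every $k$ and all $\mathbf U\in\mathbb R^{m\times k}$, $\mathbf V\in\mathbb R^{n\times k}$ satisfy*

$$L(\mathbf Z^+)\le\hat L(\mathbf U\mathbf V^T)+C\lambda\Big(1+\frac1m\|\mathbf U\|_F^2+\frac1n\|\mathbf V\|_F^2\Big),$$

*where $C$ is an absolute constant. In particular, $L(\mathbf Z^+)\le\hat L(\mathbf Z)+C\lambda(1+2\rho)$ for every $\mathbf Z\in\mathcal Z_\rho$ with balanced factors.*

*Proof.* Put $\mu=\epsilon\sqrt\Lambda\in[\epsilon,1]$, so that $\lambda=20\mu\Lambda$. Let $J=\lfloor\log_2(1/\epsilon)\rfloor$, which satisfies $J+1\le3\Lambda$. Let $\tau_j=2^{-j}$ and $\eta_j=\mu/(40\tau_j^2)$.

*Step 1: a single event.* For each $r$, consider all functions of the form $\Delta_0=Q_0$ and

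$$\Delta_j(i,p)=\mathcal I(\mu\gamma_p\le\tau_j)\min\Big\{Q_j(i,p)-Q_{j-1}(i,p),\frac1{2\eta_j}\Big\},\qquad1\le j\le J,$$

where $(\boldsymbol\gamma,Q_j)\in\mathcal C_{r,\tau_j}$. Each satisfies $\eta_j\Delta_j\le1/2$, and for given $(r,j)$ there are at most $\exp(40rd\Lambda4^j)$ of them.

Apply Lemma 3.1 to each with $\eta=\eta_j$ and $x=41r(d+\ln(1/\delta))\Lambda4^j$. The total failure probability is at most $\delta\sum_{r\ge1,j\ge0}e^{-2r4^j}\le\delta$. Outside the failure event, all these functions satisfy

$$\mathbb E_{\mathcal D}[\Delta_j]\le\hat{\mathbb E}_S[\Delta_j]+\eta_j\hat{\mathbb E}_S[\Delta_j^2]+1640\mu r.\tag{7}$$

Fix such a sample and any $\mathbf U,\mathbf V$. Let $r=\lceil A+\Gamma\rceil$ and take $\mathbf b$ from (2). By (3), $\bar b\le1$. Lemma 3.2 thus supplies $Q_j,\zeta_j$ at each scale $\tau_j$, and (7) holds for every value of $\xi$.

*Step 2: the sum of the links.* Let $j(p)$ be the largest $j\in[J]$ with $\mu\gamma_p\le\tau_j$, or zero if there is none. Since $\tau_{J+1}<\epsilon\le\mu\gamma_p$, we always have

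$$\tau_{j(p)}<2\mu\gamma_p.\tag{8}$$

At the point $(i,p)$, telescoping gives

$$\sum_{j=0}^J\Delta_j=Q_{j(p)}-\sum_{j=1}^{j(p)}\Big(Q_j-Q_{j-1}-\frac1{2\eta_j}\Big)_+.$$

For $1\le j\le j(p)$, (5) implies

$$Q_j-Q_{j-1}\le10\tau_j\gamma_p+\zeta_j+\zeta_{j-1}\le\frac1{4\eta_j}+\zeta_j+\zeta_{j-1}.$$

By $(x-c)_+\le x^2/(4c)$, the $j$th positive part is at most $\eta_j(\zeta_j+\zeta_{j-1})^2$. Define $f_*(i,p)=\ell(Z_{ip}+b_p+10\mu\gamma_p^2,\mathbf z_i)$. Then (5) and (8) give

$$f_*-\zeta_{j(p)}-\sum_{j=1}^J\eta_j(\zeta_j+\zeta_{j-1})^2\ \le\ \sum_{j=0}^J\Delta_j\ \le\ f_0+\zeta_{j(p)}.\tag{9}$$

By (6) and (8),

$$\mathbb E_\xi\zeta_{j(p)}\le2\mu(\alpha_i^2+\Gamma),\qquad\mathbb E_\xi\,\eta_j(\zeta_j+\zeta_{j-1})^2\le1.5\mu(\alpha_i^2+\Gamma).$$

These bounds do not depend on $p$. Their averages under either $\mathbb E_{\mathcal D}$ or $\hat{\mathbb E}_S$ are therefore at most $2\mu r$ and $1.5\mu r$.

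*Step 3: the variance of the links.* For $t\ge0$ we have $0\le f_0-f_t\le t\gamma_p$. The second inequality in (3) then gives

$$\hat{\mathbb E}_S[(f_0-f_t)^2]\le\sum_pt\gamma_p\big(\psi_p(b_p)-\psi_p(b_p+t\gamma_p)\big)\le t^2\Gamma.$$

This is the step in which the item frequencies disappear. By (5), $|Q_j-f_0|\le f_0-f_{5\tau_j}+\zeta_j$, so

$$\mathbb E_\xi\hat{\mathbb E}_S[(Q_j-f_0)^2]\le(50+12)\tau_j^2r.$$

For $j\ge1$ we have $|\Delta_j|\le|Q_j-Q_{j-1}|$, and hence

$$\eta_j\mathbb E_\xi\hat{\mathbb E}_S[\Delta_j^2]\le620\eta_j\tau_j^2r=15.5\mu r.$$

The same bound holds for $j=0$ because $|\Delta_0|\le1$.

*Step 4: conclusion.* Sum (7) over $j$, apply (9) on both sides and average over $\xi$:

$$\mathbb E_{\mathcal D}[f_*]\le\hat{\mathbb E}_S[f_0]+4\mu r+1657(J+1)\mu r\le\hat{\mathbb E}_S[f_0]+250\lambda r.$$

Let $\beta_p=b_p+\lambda(1+\|\mathbf v_p\|^2)$. Since $\gamma_p^2\le2(1+\|\mathbf v_p\|^2)$, we have $\beta_p\ge b_p+10\mu\gamma_p^2$. Adding the constant $\lambda$ to all scores does not change the risk, so

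$$L(\mathbf Z^+)=\mathbb E_{\mathcal D}[\ell(Z_{ip}+\beta_p,\mathbf z_i+\boldsymbol\beta)]\le\mathbb E_{\mathcal D}[f_*]+\bar b+\lambda\Big(1+\frac1n\|\mathbf V\|_F^2\Big).$$

By (3), $\hat{\mathbb E}_S[f_0]+\bar b\le\hat L(\mathbf Z)$. Also $r\le5(1+\|\mathbf U\|_F^2/m+\|\mathbf V\|_F^2/n)$. The theorem follows with $C=1251$. ∎

Apart from its constant term, the penalty in Theorem 3.1 is a multiple of the regulariser used in [5]. The bound is uniform, so it applies to whatever factors stochastic gradient descent returns.

It also gives a guarantee for the true ranking error. Shift and scale the square hinge, logistic or sigmoid loss so that $h(0)=1$ and $h(+\infty)=0$. Then $\min(h,1)$ is Lipschitz, non-increasing, and lies between $\mathcal I(x\le0)$ and $h$. Applying the theorem to it with $\phi(x)=x$ bounds the ranking error of $\mathbf Z^+$ by the regularised training objective for $h$. The square loss is covered because it dominates the square hinge.

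### 3.2 Convex Losses

For convex losses, both the logarithm and the boundedness assumption can be removed. We need the usual one-step inequality for mirror descent with the log-determinant.

**Lemma 3.3.** *In a round of Algorithm 1, let $\mathbf H=\eta\mathbf W^{1/2}\mathbf G\mathbf W^{1/2}$. If $\mathbf H\succeq-\mathbf I/2$, then every $\mathbf X\in\mathcal K$ satisfies*

$$\eta\langle\mathbf G,\mathbf W-\mathbf X\rangle\le D(\mathbf X,\mathbf W)-D(\mathbf X,\mathbf W')+\|\mathbf H\|_F^2.$$

*Proof.* First-order optimality of $\mathbf W'$ gives

$$\eta\langle\mathbf G,\mathbf W'-\mathbf X\rangle\le\langle\mathbf W^{-1}-\mathbf W'^{-1},\mathbf X-\mathbf W'\rangle=D(\mathbf X,\mathbf W)-D(\mathbf X,\mathbf W')-D(\mathbf W',\mathbf W).$$

With $\mathbf Y=\mathbf W^{-1/2}\mathbf W'\mathbf W^{-1/2}$, direct expansion gives

$$\eta\langle\mathbf G,\mathbf W-\mathbf W'\rangle-D(\mathbf W',\mathbf W)=\operatorname{tr}\mathbf H-\ln\det(\mathbf I+\mathbf H)-D(\mathbf Y,(\mathbf I+\mathbf H)^{-1}).$$

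Applying (4) to the eigenvalues of $\mathbf H$ bounds the right side by $\|\mathbf H\|_F^2$. Adding the two displays completes the proof. ∎

The quantity $\|\mathbf H\|_F^2$ can be large when the observed item has a large diagonal entry $W_{pp}$. The offset in Step 1 of the algorithm is chosen to cancel it.

**Theorem 3.2.** *Let $\phi(x)=x$, and let $h\ge0$ be convex, non-increasing and 1-Lipschitz with $h(0)\le1$. Let $\rho\ge1$ and $N\ge m+n$. For any $\mathcal D_1,\dots,\mathcal D_m$, Algorithm 1 satisfies*

$$\mathbb E\,L(\bar{\mathbf Z})\le\min_{\mathbf Z\in\mathcal Z_\rho}L(\mathbf Z)+17\rho\sqrt{\frac{m+n}N}.$$

*Proof.* *Step 1: the comparator.* Take $\mathbf Z\in\mathcal Z_\rho$ with balanced factors. Replace by zero each $\mathbf u_i$ with $\|\mathbf u_i\|^2>\rho N/d$. This affects at most a proportion $d/N$ of the users, and each of them then has loss $h(0)\le1$. The resulting matrix $\mathbf Z^*$ has $L(\mathbf Z^*)\le L(\mathbf Z)+d/N$.

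Stack the user and item factors of $\mathbf Z^*$ as the rows of $\mathbf F$, and put $\mathbf X=\frac12(\mathbf I+\rho^{-1}\mathbf F\mathbf F^T)$. Then

$$\mathbf X\in\mathcal K,\qquad Z^*_{iq}=2\rho X_{iq},\qquad\sum_{\text{users }i}X_{ii}\le m.$$

Since $\operatorname{tr}\mathbf X\le d$ and $\mathbf X\succeq\mathbf I/2$, we also have $D(\mathbf X,\mathbf I)\le d\ln2$.

*Step 2: Lemma 3.3 applies.* In a given round put

$$a=\eta\sqrt{W_{ii}}\le0.1,\qquad w=a\sqrt{W_{pp}},\qquad\bar g=\frac1n\sum_qg_q.$$

Because $\sum_qW_{qq}\le n$, we have $\|\mathbf W^{1/2}\mathbf c\|\le\bar g\sqrt{W_{pp}}+1$. Thus $\mathbf H$ is the sum of a symmetric matrix of Frobenius norm at most $\bar gw+a$ and a positive semidefinite matrix of Frobenius norm $10a^2\le a$.

Convexity and $h\ge0$ give $g_q(z_p-z_q)\le h(0)\le1$, so $\bar gz_p\le1+\frac1n\sum_q|z_q|$. From $|W_{iq}|\le\sqrt{W_{ii}W_{qq}}$ we get

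$$\frac\eta{2\rho}z_p\ge5w^2-w,\qquad\frac\eta{2\rho}\cdot\frac1n\sum_q|z_q|\le a+5a^2\le0.15.$$

As $\eta/(2\rho)\le0.05$, it follows that

$$5(\bar gw)^2-\bar gw\le\bar g(5w^2-w)\le0.2.$$

Hence $\bar gw\le1/3$, and so $\mathbf H\succeq-\mathbf I/2$. Furthermore,

$$\|\mathbf H\|_F^2\le(\bar gw+2a)^2\le5\bar gw^2+5a^2.\tag{10}$$

*Step 3: cancellation.* Using convexity, and then Lemma 3.3 with (10),

$$\begin{aligned}
\frac\eta{2\rho}\big[\ell(z_p,\mathbf z)-\ell(Z^*_{ip},\mathbf z_i^*)\big]
&\le\frac\eta{2\rho}\sum_qc_q(z_q-Z^*_{iq})\\
&\le\eta\,\mathbf e_i^T(\mathbf W-\mathbf X)\mathbf c+5a^2-5\bar gw^2\\
&=\eta\langle\mathbf G,\mathbf W-\mathbf X\rangle+10\eta^2X_{ii}-5a^2-5\bar gw^2\\
&\le D(\mathbf X,\mathbf W)-D(\mathbf X,\mathbf W')+10\eta^2X_{ii}.
\end{aligned}$$

Each user occurs in $s$ of the $N$ rounds. Summing, the average loss difference over the rounds is at most

$$2\rho\Big(\frac{d\ln2}{\eta N}+10\eta\Big)\le16\rho\sqrt{d/N}.$$

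The scores in each round are independent of the observation read in that round. Taking expectations and applying Jensen's inequality for each user gives $\mathbb EL(\bar{\mathbf Z})\le L(\mathbf Z^*)+16\rho\sqrt{d/N}$. The result follows because $d/N\le\rho\sqrt{d/N}$. ∎

The theorem covers the hinge loss and the logistic loss of Bayesian Personalised Ranking [14], with no bound on the individual scores.

### 3.3 Lower Bounds

A standard hypercube construction, of the kind used for pairwise comparisons in [13], shows that the rate cannot be improved. The next theorem applies to the hinge $(1-x)_+$ and to the sigmoid $1/(1+e^x)$.

**Theorem 3.3.** *Let $\phi(x)=x$, $h\ge0$, $h(0)\le1$ and $\kappa=h(0)-h(1)>0$. Suppose $h(x)+h(-x)\ge2h(0)$ for all $x$, with equality at $x=1$. Let $m,n$ be powers of two, let $n_i=s$ for all $i$, and let $1\le\rho^2\le\min(m,n)/2$. For every estimator $\hat{\mathbf Z}\in\mathbb R^{m\times n}$ there are distributions $\mathcal D_i$ such that*

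$$\mathbb EL(\hat{\mathbf Z})-\min_{\mathcal Z_\rho}L\ge\frac{\kappa^2}{64}\min\Big\{1,\rho\sqrt{\frac{m+n}N}\Big\}.$$

*Proof.* Let $r$ be the largest power of two not exceeding $\rho^2$, and partition $[m]\times[n]$ into a grid of cells. If $m\ge n$, a cell is one user times a block of $n/r$ items. Otherwise it is a block of $m/r$ users times a pair of items. In both cases there are $T\ge\rho^2d/8$ cells.

Split each item block into two halves and give each cell an independent uniform sign. Let $\sigma_{ip}$ equal that sign on the first half and its negative on the second. The matrix $\boldsymbol\sigma$ has zero row sums and rank at most $r$, so $\boldsymbol\sigma/2\in\mathcal Z_\rho$. Set

$$\mathcal D_i(p)=\frac{1+\theta\sigma_{ip}}n,\qquad\theta=\frac\kappa{16}\min\{1,\rho\sqrt{d/N}\}.$$

Since $h(\pm1)=h(0)\mp\kappa$, we have $L(\boldsymbol\sigma/2)=h(0)-\theta\kappa/2$.

Let $\bar\sigma_{ip}$ be the posterior mean of $\sigma_{ip}$ given the sample $S$. Pairing the terms $(p,q)$ and $(q,p)$, and then using the zero row sums, gives

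$$\mathbb E[L(\hat{\mathbf Z})\mid S]\ge\frac{h(0)}{mn^2}\sum_{i,p,q}\big(1+\theta\min(\bar\sigma_{ip},\bar\sigma_{iq})\big)\ge h(0)-\frac\theta{mn}\sum_{i,p}|\bar\sigma_{ip}|.$$

The cells in which the observations fall are independent of the signs. Given that the cell of $(i,p)$ contains $k$ observations, the mean of $|\bar\sigma_{ip}|$ equals the total variation distance between $k$ tosses of coins with parameters $(1+\theta)/2$ and $(1-\theta)/2$. By Pinsker's inequality this is at most $\theta\sqrt{2k}$. As $\mathbb Ek=N/T$,

$$\mathbb E|\bar\sigma_{ip}|\le\theta\sqrt{2N/T}\le\kappa/4.$$

The excess risk averaged over the signs is therefore at least $\theta\kappa/4$, and some choice of signs attains this. ∎

The empirical risk minimiser over $\mathcal Z_\rho$ has expected empirical risk at most $\min_{\mathcal Z_\rho}L$. Applying Theorem 3.3 to its corrected version shows that, in this range of $\rho$, no correction rule can improve the rate of Theorem 3.1 by more than the logarithmic factor.

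Our last result shows that the correction cannot be omitted. It adapts the idea of concentrating the distribution on a submatrix [8, 15].

**Theorem 3.4.** *Let $\phi(x)=x$, $h(x)=\min\{1,(1-x)_+\}$ and $n_i=s\le\min\{n/4,\rho\sqrt{n/2}\}$. There are distributions for which, with probability one,*

$$\sup_{\mathbf Z\in\mathcal Z_\rho}\big(L(\mathbf Z)-\hat L(\mathbf Z)\big)\ge1/4.$$

*Proof.* Let every $\mathcal D_i$ be uniform on the same $2s$ items, and let $\mathbf Z$ be the zero–one matrix of observed pairs. Its rank is at most $2s$ and $\|\mathbf Z\|_F^2\le ms$. Its trace norm is thus at most $s\sqrt{2m}\le\rho\sqrt{mn}$. An observed item has loss at most $s/n\le1/4$. An unobserved item has loss one, and such items carry at least half of each $\mathcal D_i$. ∎

For $m=n$ and fixed $\rho$, a uniform bound on the unmodified scores therefore needs $N=\Omega(n^{3/2})$. For the scores (2), $N=O(n)$ suffices at any fixed accuracy.

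## 4. Related Work

The closest work is [5], from which we take the objective and the class of factorisations. Suppose that every user has $s$ distinct observed items. Each column of $\mathbf E-\bar{\mathbf E}$ has squared norm at least $1/s$, so (1) is always at least $2\rho\sqrt{\max(m,n)/N}$. If the observations lie within a common set of $n_0\le n/2$ items, testing against the indicator of that set shows that (1) is at least $\rho\sqrt{n/n_0}$, whatever the sample size. For $\rho\ge1$, Theorem 3.1 thus attains on every distribution, up to its logarithm, the smallest order that (1) could take.

We do not use the Rademacher estimate behind (1), namely [5, Theorem 3.7]. Its proof applies scalar contraction to an average of losses, and it can fail as stated. To see this, take a Hadamard matrix of order $n$ whose rows are the all-ones vector, a vector $\mathbf v$, and $m=n-2$ others. Let the positive entries of those other rows define the observed sets. With $R_U=\sqrt m$, $R_V=\sqrt n$ and the loss of Theorem 3.4, (1) equals $4/\sqrt m$. Given Rademacher signs $\nu_i$, choose the rank-one factors $u_i=\mathcal I(\nu_i=-1)$ and $\mathbf v$. User $i$ then has average pair loss $1$ if $\nu_i=1$ and $3/4$ otherwise. The empirical Rademacher complexity defined in [5] is therefore at least $1/4$, which exceeds (1) when $m>256$.

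For matrix completion under arbitrary sampling, Shamir and Shalev-Shwartz [16] obtain sample complexity of order $n^{3/2}$ for the trace norm when $m=n$. Hazan, Kale and Shalev-Shwartz [8] show that this order is necessary for all learners. Our results show that this barrier does not carry over to AUC with implicit feedback.

The usual remedy is to weight the norm by popularity [15]. Foygel et al. [6] prove the rate $\sqrt{d\ln d/N}$ times a smoothed weighted norm, and Ledent and Alves [9] extend such bounds to Schatten quasi-norms. With uniform users and item marginal $P$, the weighted norm is the infimum over factorisations of

$$\frac{\|\mathbf U\|_F}{\sqrt m}\Big(\sum_p\frac{P(p)+1/n}{2}\|\mathbf v_p\|^2\Big)^{1/2}.$$

This is at least $1/\sqrt2$ times the unweighted norm used here, and it can be larger by a factor of order $\sqrt n$. The max-norm bounds of Srebro and Shraibman [17] are distribution-free, but they constrain every individual factor. So does the AUC-type analysis of Bao et al. [2].

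For collaborative ranking from labelled comparisons, Park et al. [13] bound the excess risk by $\rho\sqrt{d/N}\ln d$ times a measure of sampling imbalance. Negahban et al. [11] give estimation rates under a low-rank choice model. Those observation models differ from ours, in which neither balance nor a generative model is assumed.

Algorithm 1 builds on the semidefinite lifting of [8] and on log-determinant regularisation, which Christiano [4] and Moridomi, Hatano and Takimoto [10] use to obtain sharp regret bounds for matrices with bounded entries. Adding a bonus to cancel a variance term is familiar from adversarial bandits [1]. The additional ingredient here is that AUC charges an item bonus only through its uniform average, which the unweighted Frobenius norm controls.

## 5. Conclusion

With one offset per item, the Frobenius-regularised AUC objective bounds the true risk under any item distribution, at a rate that is optimal up to $\ln^{3/2}(N/(m+n))$. For convex Lipschitz losses, Algorithm 1 removes this factor. In particular, the minimax excess hinge risk has order $\min\{1,\rho\sqrt{(m+n)/N}\}$ in the range of Theorem 3.3. We have not optimised the constants. It remains open whether the logarithm can be removed for non-convex losses, and what the sharp rate is when users supply very different numbers of observations.
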